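# Stochastic Multi-Gradient Descent Is a Scalarization Chosen by the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic multi-gradient descent (SMGD) and its federated version FSMGDA follow the shortest convex combination of noisy gradients. This direction is biased. Existing guarantees have an error term proportional to the noise variance, and they do not say which Pareto point is returned. We show that both methods optimize one hidden scalarization. Suppose that the noise is spread over $r$ directions and $r$ samples, and that the ratios of the noise variances are constant. At a fixed batch size, the iterates then approach stationarity for the *minimum-variance weighted sum* of the objectives at rate $O(1/\sqrt T)$, and the error term shrinks by a factor of order $r^2$. For strongly convex objectives, SMGD forgets its initial point and ends within $O(1/r)$ of one Pareto point, however large the batch. When all samples are independent and equally noisy, this point minimizes the pooled loss of federated averaging. We show that the error order is optimal and that the method can cycle without a condition on the variances. We also derive the exact large-batch law of motion along the Pareto front, which requires neither spread nor a condition on the variances.

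## 1 Introduction

Multi-objective optimization (MOO) seeks one model for several losses:
$$\min_{x\in\mathbb R^p}F(x):=[f_1(x),\dots,f_S(x)]^\top .$$
The simplest approach, scalarization, minimizes a fixed weighted sum. Multi-gradient descent (MGD) [2, 3] avoids choosing weights. With exact gradients and a small step, it never increases any objective, and it is at rest at every Pareto stationary point. This makes it attractive for the federated multi-objective learning (FMOL) framework of Yang et al. [1], where an objective may be held by only a few clients.

In practice the gradients are noisy, and SMGD fails on low-dimensional examples [5, 6]. Yang et al. [1, Appendix A] observe that the plain method nevertheless works widely, and they ask for conditions under which it converges. Their rates require the variance to shrink with the step size, as noted in [11]. The best current bound [9] has an error term proportional to the variance. A second puzzle is empirical: in deep multi-task learning, such methods often do no better than scalarization [14, 15]. Both lead to one question:

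*At a fixed batch size, when does plain stochastic multi-gradient descent converge, and which trade-off does it choose?*

The mechanism behind the answer is simple. Let $G$ and $\widehat G$ be the exact and noisy gradient matrices, and let $V$ be the expected Gram matrix of the noise. In high dimension,
$$\|\widehat G\lambda\|^2\approx\|G\lambda\|^2+\lambda^\top V\lambda .$$
The method is at rest only if the minimizing weights satisfy $G\lambda=0$. The first term then has zero derivative, so $\lambda$ minimizes $\lambda^\top V\lambda$ alone. This condition involves neither the objectives nor the scale of $V$. Our contributions turn this observation into global, finite-time results.

- **Convergence and selection.** For non-convex objectives, FSMGDA approaches stationarity for a scalarization determined by the noise. The error term is the variance times the *fourth* power of a scale-free fluctuation parameter $\theta$ (Theorem 1). For mini-batch noise, $\theta=O(r^{-1/2})$.
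- **Collapse of the Pareto front.** For strongly convex objectives, all initial points lead to one small neighborhood of one Pareto point (Theorem 2). A larger batch only delays this.
- **An exact drift law.** In any dimension, and for general noise, we identify the differential equation by which SMGD trades one objective against another (Theorem 3).
- **Sharpness and scope.** The order $\theta^4$ is optimal, and the condition on the variances cannot be dropped (Theorem 4). Nash-MTL [16] also becomes a scalarization (Theorem 5).

Section 2 reviews related work, and Section 3 gives the setting. Section 4 states the results, Section 5 applies them to concrete models, and Section 6 concludes. Proofs are in the appendices.

**Table 1.** Guarantees for plain SMGD and FSMGDA. Here $\sigma^2$ is the variance of a mini-batch gradient, and $S$ and the moment constants are fixed.

| Analysis | Condition on the noise | Non-vanishing error in squared stationarity | Trade-off identified |
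|---|---|---|---|
| Yang et al. [1] | Lipschitz-type stochastic gradients | $O(\sigma^2)$ | No |
| Chen [9] | Bounded variance | $O(\sigma^2)$ | No |
| **Corollary 1, Proposition 1** | Spread $r$, constant variance ratios | $O(\sigma^2/r^2)$ | Minimum-variance weights |

## 2 Related work

**1) Stochastic MOO.** Liu and Vicente [4] analyzed SMGD with growing batches, and [7] removed their regularity assumption on the weights. Chen [9] bounded the average squared Pareto stationarity by $O(1/(\eta T)+S\sigma^2)$; see also [10]. Other works change the algorithm, using momentum [5, 6] or independent double sampling [7, 8]. The bias of the noisy Gram matrix is thus well known. To our knowledge, its long-run effect on the plain method has not been determined.

**2) Federated MOO.** Hu et al. [13] treated clients as objectives, and Yang et al. [1] allowed any assignment of objectives to clients. Later methods reduce communication [11] or variance [12]. Their non-convex guarantees concern Pareto stationarity, which any fixed scalarization also attains.

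**3) Noise and implicit bias.** Some methods deliberately weight tasks by uncertainty [17] or by gradient noise [18]. That input noise acts as a quadratic penalty is classical [19]. Theorem 3 is in the spirit of the work on noise-driven motion along a manifold of equilibria [20, 21]. For SGD that motion takes order $\eta^{-2}$ steps [21]. Here it takes order $B/\eta$ steps for batch size $B$, so it survives in the continuous-time limit.

## 3 Federated multi-objective learning

### 3.1 Pareto stationarity and minimum-variance weights

Let $\Lambda$ be the probability simplex in $\mathbb R^S$. Write $f_\lambda=\lambda^\top F$ and $G(x)=[\nabla f_1(x),\dots,\nabla f_S(x)]$. Matrix norms are operator norms, and $\|u\|_V^2=u^\top Vu$.

**Definition 1.** Let $\gamma(x)=\min_{\lambda\in\Lambda}\|G(x)\lambda\|$. The point $x$ is *Pareto stationary* if $\gamma(x)=0$.

**Definition 2.** A positive definite $S\times S$ matrix $V$ is *admissible* if $V^{-1}\mathbf 1$ has positive entries. Its minimum variance, minimum-variance weights and margin are
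$$v=\frac1{\mathbf 1^\top V^{-1}\mathbf 1},\qquad w=vV^{-1}\mathbf 1,\qquad \rho(V)=\min_s\frac{w_s}{\sqrt{v\,(V^{-1})_{ss}}}\in(0,1].$$

For $V=\mathrm{diag}(v_s)$, we have $w_s\propto1/v_s$ and $\rho(V)^2=\min_sw_s$. Our convergence metric is
$$\mathcal R(x)=\min_{\lambda\in\Lambda}\big\{\|G(x)\lambda\|^2+\|\lambda-w\|_V^2\big\}.\tag{1}$$
It is stronger than the usual metric. Indeed $\mathcal R\ge\gamma^2$, and $\mathcal R(x)=0$ only when $G(x)w=0$.

### 3.2 The framework and the algorithm

As in [1], objective $s$ is held by a set $R_s$ of clients, and $f_s=|R_s|^{-1}\sum_{i\in R_s}f_{s,i}$.

**Algorithm 1 (FSMGDA [1]).** In round $t$:

1. For each $s$, each client $i\in R_s$ runs $K$ steps of SGD on $f_{s,i}$ from $x_t$, with rate $\eta_L$ and batch size $B$. It returns the mean $\Delta^t_{s,i}$ of the $K$ stochastic gradients.
2. The server forms $\Delta_s^t=|R_s|^{-1}\sum_{i\in R_s}\Delta^t_{s,i}$ and $\widehat G_t=[\Delta_1^t,\dots,\Delta_S^t]$.
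3. It computes $\hat\lambda_t\in\arg\min_{\lambda\in\Lambda}\|\widehat G_t\lambda\|$, and sets $d_t=\widehat G_t\hat\lambda_t$ and $x_{t+1}=x_t-\eta d_t$.

Summing instead of averaging in Step 1 only rescales $\eta$. The case $K=1$ is SMGD. We write $\Xi_t=\widehat G_t-G(x_t)$ for the noise and $\mathbb E_t$ for expectation given the past. Step 3 implies
$$\langle d_t,\widehat G_t\lambda\rangle\ge\|d_t\|^2\quad\text{for all }\lambda\in\Lambda.\tag{2}$$

## 4 Pareto stationary convergence analysis

### 4.1 Convergence of FSMGDA at a fixed batch size

**1) The non-convex setting.** We use three assumptions.

**Assumption 1 (Smoothness).** Each $\nabla f_s$ is $L$-Lipschitz.

Given reference matrices $V(x)$, let $Z_t=\Xi_tV(x_t)^{-1/2}$, and let $P_t$ be the orthogonal projection onto the range of $G(x_t)$. Define
$$\mathcal E_t=\begin{bmatrix}0&P_tZ_t\\ Z_t^\top P_t&Z_t^\top Z_t-I\end{bmatrix}.$$

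**Assumption 2 (Spread noise).** The matrices $V(x)$ are admissible, with $\rho(V(x))\ge\rho>0$. For constants $\beta\le\theta\le1/4$,
$$\|\mathbb E_t\mathcal E_t\|\le\beta,\qquad\mathbb E_t\|\mathcal E_t\|^4\le\theta^4.\tag{3}$$

In words, the Gram matrix of the noise is close to $V$, and little of the noise lies in the span of the $S$ true gradients. The assumption is invariant under rescaling the noise, so it does not require small variance. Section 5 verifies it for mini-batches and local steps. The quantities $v$, $w$ and $\mathcal R$ at $x$ are computed from $V(x)$. Put
$$\delta=\min\{2\theta^2,\ 2\beta^2+288\,\theta^4/\rho^2\}.$$

**Lemma 1 (Hidden descent inequality).** *Under Assumption 2,*
$$\mathbb E_t\langle d_t,\,G(x_t)w(x_t)\rangle\ge\tfrac18\mathcal R(x_t)-\delta\,v(x_t),\qquad\mathbb E_t\|d_t\|^2\le\tfrac54\big(\mathcal R(x_t)+v(x_t)\big).$$

In particular, every zero of the mean update satisfies $\mathcal R\le8\delta v$. To reach such a point, we need the field $Gw$ to have a potential.

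**Assumption 3 (Integrable weights).** There are a differentiable concave function $\Psi$, defined on an open convex set containing $F(\mathbb R^p)$, and a function $\nu(x)\ge v(x)$ such that $\nabla\Psi(F(x))=w(x)/\nu(x)$. The function $\Phi=\Psi\circ F$ is bounded below.

There are two main cases.

- **(A) Constant variance ratios.** The vector $w$ is constant, and $v(x)\le\nu$ for a constant $\nu$. Then $\Phi=f_w/\nu$.
- **(B) Variance growing with the loss.** Here $V(x)=\mathrm{diag}(\varphi_s(f_s(x)))$, with each $\varphi_s$ positive, continuous and nondecreasing. Then $\nu=v$ and $\Phi=\sum_s\int^{f_s}dy/\varphi_s(y)$.

**Theorem 1 (FSMGDA for non-convex FMOL).** *Under Assumptions 1–3, if $\eta\le1/(10L)$, then*
$$\frac1T\sum_{t<T}\mathbb E\,\frac{\mathcal R(x_t)}{\nu(x_t)}\le\frac{16(\Phi(x_0)-\inf\Phi)}{\eta T}+10L\eta+16\delta .$$

**Corollary 1.** *In case (A), let $D_0=f_w(x_0)-\inf f_w$ and $\eta=\min\{1/(10L),\sqrt{D_0/(L\nu T)}\}$. Then*
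$$\frac1T\sum_{t<T}\mathbb E\,\gamma(x_t)^2\le\frac1T\sum_{t<T}\mathbb E\,\mathcal R(x_t)\le\frac{160LD_0}T+26\sqrt{\frac{LD_0\nu}T}+16\delta\nu .$$

Three points are worth noting. **1)** The first two terms are the rate of SGD on $f_w$, and no gradient bound is used. **2)** For $\beta=0$, the last term is $O(\theta^4\nu/\rho^2)$. It vanishes as the noise spreads, even if the variance stays fixed. This reconciles the low-dimensional counterexamples with good behavior in high dimension. **3)** The bias of $d_t$ relative to the exact MGD direction need not be small. The method converges because its mean direction descends a different function.

**2) The strongly convex setting.** In case (A), let $x_w$ minimize $f_w$. Let $\Gamma$ be a constant such that $\|G(x_w)u\|^2\le\Gamma\|u\|^2_{V(x)}$ for all $x$ and all $u\perp\mathbf 1$.

**Theorem 2 (Collapse of the Pareto front).** *Suppose that Assumptions 1 and 2 and case (A) hold, and that each $f_s$ is $\mu$-strongly convex. Let $\alpha=\mu^2/(8L(1+\Gamma))$ and $\eta\le1/(10L)$. For every $x_0$,*
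$$\frac\mu2\,\mathbb E\|x_T-x_w\|^2\le\mathbb Ef_w(x_T)-f_w(x_w)\le e^{-\alpha\eta T}D_0+\frac\nu\alpha(L\eta+\delta).$$
*In particular, for large $T$ the choice $\eta=\log T/(\alpha T)$ gives the bound $\tilde O(1/T)+\nu\delta/\alpha$.*

Suppose that $V=V_1/B$ for a fixed $V_1$. Then $\nu\propto1/B$ and $\Gamma\propto B$, so $\nu/\alpha$ is bounded uniformly in $B$. Hence the iterates settle within $O(\sqrt{\delta+L\eta})$ of $x_w$ for every batch size, on a time scale of $O(B/\eta)$ rounds. Exact MGD, in contrast, stays at whichever Pareto point it starts from. The limits $B\to\infty$ and $T\to\infty$ do not commute.

### 4.2 Motion along the Pareto front in any dimension

We now drop Assumptions 2 and 3. Let the objectives be $C^2$, $L$-smooth and $\mu$-strongly convex. Let $x(\lambda)$ minimize $f_\lambda$, and let $\Lambda^\circ$ be the relative interior of $\Lambda$.

**Assumption 4.** The gradients at $x(\lambda)$ are affinely independent for every $\lambda\in\Lambda^\circ$. The noise has a level $\varepsilon>0$, and its columns $\xi_s$ satisfy
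$$\mathbb E_t\Xi_t=0,\qquad\mathbb E_t\|\Xi_t\|^4\le C_0\varepsilon^4,\qquad\mathbb E_t[\xi_s\xi_{s'}^\top]=\varepsilon^2\Sigma_{ss'}(x_t).$$
The maps $\Sigma_{ss'}$ are Lipschitz, and neither they nor $C_0$ depend on $\varepsilon$.

Mini-batch SMGD corresponds to $\varepsilon=B^{-1/2}$. Let $P_\lambda$ project onto the range of $G(x(\lambda))$. Define the *transversal noise matrix*
$$V^\perp_{ss'}(\lambda)=\mathrm{tr}\big((I-P_\lambda)\Sigma_{ss'}(x(\lambda))\big).$$

**Theorem 3 (Drift law).** *Let Assumption 4 hold, and let $\lambda:[0,\tau_0]\to\Lambda^\circ$ solve*
$$\frac d{d\tau}F(x(\lambda))=V^\perp\lambda-(\lambda^\top V^\perp\lambda)\mathbf 1 .\tag{4}$$
*Start the algorithm at the Pareto optimal point $x_0=x(\lambda(0))$. As $(\eta,\varepsilon)\to0$ in any manner, $x_{\lfloor\tau/(\eta\varepsilon^2)\rfloor}\to x(\lambda(\tau))$ in probability for each $\tau\le\tau_0$.*

For uncorrelated noise, $V^\perp=\mathrm{diag}(v_s^\perp)$. Objective $s$ then gets worse exactly when $\lambda_sv_s^\perp$ exceeds its $\lambda$-weighted average over the objectives.

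**Corollary 2.** *Let $S=2$ and $p\ge2$, with uncorrelated noises that have positive definite covariances. Every solution of (4) stays in $\Lambda^\circ$ for all time and converges to a point with $\lambda_1v_1^\perp=\lambda_2v_2^\perp$. If $\Sigma_{ss}(x)=\Sigma(x)/|R_s|$, the limit is $\lambda_s\propto|R_s|$.*

### 4.3 Lower bounds

**Theorem 4 (Sharpness).** *For every integer $r\ge4$, there are instances with $S=2$ and $K=1$ as follows.*

*(a) For any $\sigma>0$: $L=\mu=1$, and (3) holds with $V=\sigma^2I$, $\beta=0$ and $\theta=O(r^{-1/2})$. For every $x_0$ and every $\eta\in(0,1]$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\gamma(x_t)^2\ge\frac{\sigma^2}{16r^2}.$$

*(b) $L=\mu=1$, the noise is Gaussian, and (3) holds with $V=\varepsilon^2I$, $\beta=0$ and $\theta=O(r^{-1/2})$. For a suitable $x_0$ and every $\tau$, $\|x_{\lfloor\tau/(\eta\varepsilon^2)\rfloor}-x_w\|\to1/(2r-1)$ in probability as $(\eta,\varepsilon)\to0$.*

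*(c) The objectives are bounded, each noise covariance has effective rank $r$, and Assumptions 1 and 2 hold with $\beta=\theta=0$ and $v\equiv1$. For every $x_0$ and every $\eta\in(0,1]$, the limit inferior in (a) is at least a positive universal constant.*

Part (a) shows that the order $\theta^4$ in Corollary 1 is optimal, even for ordinary Pareto stationarity. Part (b) shows the same for Theorem 2 at arbitrarily large batch sizes. Part (c) shows that Assumption 3 cannot be dropped: without it, an error of the order of the variance occurs however spread the noise is.

### 4.4 Other aggregation rules

Let $V\succ0$ be constant, and consider two replacements for Step 3.

- **Restricted weights.** Minimize $\|\widehat G_t\lambda\|$ over a compact convex set $\Lambda'\subset\mathbb R_+^S\setminus\{0\}$, such as the box-constrained simplex of [13]. Let $w$ minimize $\|\lambda\|_V$ over $\Lambda'$.
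- **Nash-MTL [16].** Take $\hat\lambda_t>0$ with $\widehat G_t^\top\widehat G_t\hat\lambda_t=1/\hat\lambda_t$ entrywise, and set $d_t=0$ if there is no solution. Let $\Lambda'=\mathbb R^S_+$, and let $w>0$ solve $Vw=1/w$. For diagonal $V$, this gives $w_s=v_s^{-1/2}$.

In both cases put $v=w^\top Vw$ and $L'=L\|w\|_1$, and define $\mathcal R$ by (1) with $\Lambda'$ in place of $\Lambda$.

**Theorem 5.** *Suppose that Assumption 1 holds, that (3) holds with $\theta\le1/4$, and that $\eta\le1/(13L')$. For both rules,*
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal R(x_t)\le\frac{10(f_w(x_0)-\inf f_w)}{\eta T}+(13L'\eta+50\theta^2)\,v .$$

## 5 Examples

**1) Mini-batches and local steps.** Fix $x$ and first let $\eta_L=0$, which covers $K=1$. The noise is a sum $\Xi=\sum_j\Xi_j$ of independent centered matrices, one per sample. A sample may serve several objectives. Let $z_{s,j}$ be column $s$ of $\Xi_j$. Let $\Sigma_s$ be the covariance of column $s$ of $\Xi$, and let $\sigma_s^2=\mathrm{tr}\,\Sigma_s>0$.

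We say that the noise has *spread $r$*, with moment constant $\kappa$, if for all $s$, $j$ and $u$,
$$\|\Sigma_s\|\le\frac{\sigma_s^2}r,\qquad\mathbb E\|z_{s,j}\|^2\le\frac{\sigma_s^2}r,\qquad\|\langle z_{s,j},u\rangle\|_{L^8}\le\kappa\|\langle z_{s,j},u\rangle\|_{L^2}.$$
The first condition says that the effective rank $\mathrm{tr}\,\Sigma_s/\|\Sigma_s\|$ is at least $r$. The second holds whenever $KB\ge r$.

**Proposition 1.** *(a) Suppose that the noise has spread $r$, and that $V\succeq\mathrm{diag}(\sigma_s^2)/\chi$ with $\chi\ge1$. Then (3) holds with*
$$\beta=\|V^{-1/2}\,\mathbb E[\Xi^\top\Xi]\,V^{-1/2}-I\|,\qquad\theta=\beta+C\chi\kappa^2S/\sqrt r,$$
*where $C$ is a universal constant.*

*(b) Suppose also that every sample gradient is $L$-Lipschitz and has $L^8$ norm at most $D$ at every point. Let $\zeta=\eta_LKLD\sqrt{S/\lambda_{\min}(V)}$. If $\zeta,\theta\le1$, then local steps of size $\eta_L$ increase $\beta$ and $\theta$ by at most $4\zeta$.*

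With $V=\mathbb E[\Xi^\top\Xi]$ and the other constants fixed, we obtain $\delta=O(r^{-2}+\eta_L^2K^2)$. The local rate $\eta_L=O(T^{-1/4})$ used in [1] therefore preserves the rate of Corollary 1.

**2) FSMGDA targets the loss of federated averaging.** Suppose that the objectives use independent samples, and that every sample gradient has variance $\sigma_0^2$. Let $N=\sum_s|R_s|$. Then $V=\mathrm{diag}(\sigma_0^2/(KB|R_s|))$, so
$$w_s=\frac{|R_s|}N,\qquad\nu=\frac{\sigma_0^2}{KBN},\qquad f_w=\frac1N\sum_s\sum_{i\in R_s}f_{s,i}.$$
This is the objective of federated averaging when each client simply adds up its losses. Corollary 1 gives linear speedup in $KBN$, but an objective counts only in proportion to the number of clients that hold it.

For example, let $e$ be a unit vector, with isotropic Gaussian sample noise and $p\ge2$. Let 99 clients hold $f_1=\frac12\|x-e\|^2$, and let one client hold $f_2=\frac12\|x+e\|^2$. Exact MGD started at $0$ stays there. By Theorem 3 and Corollary 2, the stochastic method with $K=1$, a large batch and a small step travels to about $0.98e$. The minority loss rises from $0.5$ to about $1.96$.

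**3) Federated least squares.** Let $f_{s,i}(x)=\frac12\mathbb E(a^\top x-y)^2$, where $a\sim N(0,H_s)$ and $H_s\succ0$. The label $y$ equals $a^\top x_{s,i}$ plus independent centered Gaussian noise of positive variance. The vectors $x_{s,i}$ are arbitrary. Take $K=1$, independent batches, and $r=\min\{B,\min_s\mathrm{tr}H_s/\|H_s\|\}$.

**Proposition 2.** *If $r\ge CS^2$ for a large universal constant $C$, then Assumptions 1–3 hold for some $\rho>0$, with $\beta\le1/r$, $\theta=O(S/\sqrt r)$ and*
$$\Phi=\sum_s\frac{B|R_s|}{2\,\mathrm{tr}H_s}\log f_s .$$

Here the hidden objective is a weighted sum of log-losses. This is also the form that uncertainty weighting [17] takes once its variance parameters are optimized.

## 6 Conclusion and discussions

When the noise is spread and its weights are integrable, plain SMGD and FSMGDA converge at a fixed batch size, up to an error of optimal order. They do so by optimizing a scalarization that the noise selects. The guarantee that no objective gets worse is lost in the long run, and a larger batch does not restore it.

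The results have limits. We do not claim that the numerical constants or the dependence on $S$ are optimal. Theorem 3 follows the path only while the weights stay positive, which we proved for all time only when $S=2$. Proposition 1(b) uses a global gradient bound, so in the setting of Theorem 2 we have verified Assumption 2 only without local movement. Gradient normalization and adaptive optimizers are not covered. Whether this mechanism accounts for the findings of [14, 15] is an empirical question.

## A Proofs of the convergence results

### A.1 Proof of Lemma 1

Condition on the past and drop the index $t$. Put $m=Gw$ and $\Theta=\|\mathcal E\|$.

**Step 1: Lifting.** On $\mathcal H=\mathrm{range}(G)\times\mathbb R^S$, define the random linear map $J(y,u)=y+Zu$. Then $J^*J-I=\mathcal E$ on $\mathcal H$, so
$$|\langle Ja,Jb\rangle-\langle a,b\rangle|\le\Theta\|a\|\|b\|\quad\text{for all }a,b\in\mathcal H.\tag{5}$$
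For deterministic $a$ and $b$, we also have $|\mathbb E\langle Ja,Jb\rangle-\langle a,b\rangle|\le\beta\|a\|\|b\|$.

Define
$$k(\lambda)=(G\lambda,V^{1/2}\lambda),\qquad n=(0,V^{1/2}w),\qquad\mathcal U=\{k(u):u\perp\mathbf 1\}.$$
Then
$$Jk(\lambda)=\widehat G\lambda,\qquad\widehat Gw=m+Jn,\qquad\|n\|^2=v,\qquad\mathcal R=\min_{\lambda\in\Lambda}\|k(\lambda)-n\|^2.$$
Since $Vw=v\mathbf 1$, the vector $n$ is orthogonal to $\mathcal U$ and to $k(\lambda)-n$ for every $\lambda\in\Lambda$.

Let $\bar\lambda$ attain $\mathcal R$, and set $\bar k=k(\bar\lambda)$ and $\bar z=\bar k-n$. Then
$$\mathbb E\|d\|^2\le\mathbb E\|J\bar k\|^2\le(1+\beta)(\mathcal R+v),$$
which proves the second claim.

**Step 2: A coarse bound.** Let $z=k(\hat\lambda)-n$, so that $d=Jn+Jz$ and $\|z\|^2\ge\mathcal R$. By (2) with $\lambda=w$,
$$\langle d,m\rangle\ge\langle d,d-Jn\rangle=\|Jz\|^2+\langle Jn,Jz\rangle.\tag{6}$$
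If $\Theta\le1/2$, then by (5) the right side is at least
$$\tfrac12\|z\|^2-\Theta\sqrt v\,\|z\|\ge\tfrac14\mathcal R-\Theta^2v.$$
If $\Theta>1/2$, it is at least $-\frac14\|Jn\|^2\ge-\frac14(1+\Theta)v\ge-\frac32\Theta^2v$. Since $\Pr(\Theta>1/2)\le16\theta^4\le1/16$, we obtain
$$\mathbb E\langle d,m\rangle\ge\tfrac15\mathcal R-2\theta^2v.\tag{7}$$

This proves the claim for the first term in the definition of $\delta$. It also proves it for the second term if $\mathcal R\ge36\theta^2v$ or $\theta\ge\rho/12$. In the remaining case,
$$\sqrt{\mathcal R}<\tfrac12\rho\sqrt v,\qquad\text{and hence}\qquad\|\bar k\|^2\le\tfrac54v.$$

**Step 3: The affine part.** By Cauchy–Schwarz, $|u_s|\le\sqrt{(V^{-1})_{ss}}\,\|u\|_V$. Therefore
$$\mathbf 1^\top\lambda=1\ \text{ and }\ \|\lambda-w\|_V<\rho\sqrt v\quad\Longrightarrow\quad\lambda>0.\tag{8}$$
Thus $\bar\lambda>0$, and its optimality gives $\bar z\perp\mathcal U$. It follows that $\bar k\perp\mathcal U$ as well.

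Let $\Pi$ be the orthogonal projection onto $J\mathcal U$. We claim that
$$\|\Pi Ja\|^2\le6\Theta^2\|a\|^2\quad\text{for every }a\perp\mathcal U.\tag{9}$$
If $\Theta\le1/2$ and $b\in\mathcal U$, then (5) gives $\langle Ja,Jb\rangle\le\Theta\|a\|\|b\|\le\sqrt2\,\Theta\|a\|\|Jb\|$. If $\Theta>1/2$, then $\|Ja\|^2\le(1+\Theta)\|a\|^2\le6\Theta^2\|a\|^2$. This proves (9).

Split $d=d^\circ+q$ with $q=\Pi d$. Both $d-J\bar k$ and $m-J\bar z$ lie in $J\mathcal U$. Hence $d^\circ=(I-\Pi)J\bar k$, and
$$\langle d^\circ,m\rangle=\langle J\bar k,J\bar z\rangle-\langle\Pi J\bar k,\Pi J\bar z\rangle .$$
The vectors $\bar k$ and $\bar z$ are deterministic, and $\langle\bar k,\bar z\rangle=\mathcal R$. So the first-order fluctuation averages out. By (9) and Young's inequality,
$$\mathbb E\langle d^\circ,m\rangle\ge\mathcal R-(\beta+6\theta^2)\|\bar k\|\sqrt{\mathcal R}\ge\tfrac12\mathcal R-\tfrac54(\beta^2+36\theta^4)v.\tag{10}$$

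**Step 4: The boundary part.** Since $\widehat Gw-d\in J\mathcal U$, inequality (2) gives $\langle q,m+Jn-d\rangle\ge0$. With (9), this yields
$$\langle q,m\rangle\ge\|q\|^2-\langle q,\Pi Jn\rangle\ge-\tfrac32\Theta^2v\,\mathbb 1\{q\ne0\}.$$

Suppose that $\Theta\le\rho/4$. Write $\Pi J\bar k=Jk(u)$ with $u\perp\mathbf 1$. Then
$$(1-\Theta)\|k(u)\|^2\le\|Jk(u)\|^2=\langle J\bar k,Jk(u)\rangle\le\Theta\|\bar k\|\|k(u)\|.$$
So $\|u\|_V\le\|k(u)\|\le\frac\rho3\|\bar k\|<\frac12\rho\sqrt v$. By (8), $\bar\lambda-u\in\Lambda$. Thus $d^\circ=\widehat G(\bar\lambda-u)$ is a convex combination of the columns of $\widehat G$. Since $\|d\|^2=\|d^\circ\|^2+\|q\|^2$ is minimal, $q=0$. Consequently,
$$\mathbb E\langle q,m\rangle\ge-\tfrac32v\,\mathbb E\big[\Theta^2\,\mathbb 1\{\Theta>\rho/4\}\big]\ge-24v\theta^4/\rho^2 .$$
Adding (10) and using $\rho\le1$ completes the proof. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

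Concavity of $\Psi$, Assumption 1 and $w(x_t)\in\Lambda$ give
$$\Phi(x_{t+1})\le\Phi(x_t)+\frac1{\nu(x_t)}\Big(-\eta\langle d_t,G(x_t)w(x_t)\rangle+\frac{L\eta^2}2\|d_t\|^2\Big).$$
Apply Lemma 1, with $v\le\nu$ and $\frac58L\eta\le\frac1{16}$, to obtain
$$\mathbb E_t\Phi(x_{t+1})\le\Phi(x_t)-\frac{\eta\,\mathcal R(x_t)}{16\,\nu(x_t)}+\eta\big(\delta+\tfrac58L\eta\big).\tag{11}$$
Taking expectations and summing proves the theorem. For the corollary, multiply by $\nu$ and substitute $\eta$. ∎

### A.3 Proof of Theorem 2

Let $\lambda$ attain $\mathcal R(x)$. Since $\nabla f_\lambda(x_w)=G(x_w)(\lambda-w)$, strong convexity of $f_\lambda$ gives
$$\mu\|x-x_w\|\le\|G(x)\lambda\|+\sqrt\Gamma\,\|\lambda-w\|_{V(x)}\le\sqrt{(1+\Gamma)\mathcal R(x)}.$$
Also $f_w(x)-f_w(x_w)\le\frac L2\|x-x_w\|^2$. Therefore $\mathcal R(x)/16\ge\alpha(f_w(x)-f_w(x_w))$.

Let $D_t=\mathbb Ef_w(x_t)-f_w(x_w)$. Multiplying (11) by $\nu$ yields
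$$D_{t+1}\le(1-\alpha\eta)D_t+\eta\nu(\delta+L\eta).$$
Iterating proves the theorem. ∎

### A.4 Proof of Theorem 5

Use the notation of A.1. For restricted weights, optimality of $w$ gives $\langle n,z\rangle=w^\top V(\hat\lambda-w)\ge0$. This and (6) are all that Step 2 needs, so (7) holds. Also $\mathbb E\|d\|^2\le\frac54\|\bar k\|^2\le\frac52(\mathcal R+v)$.

For Nash-MTL, $\|d\|^2\le S=v$. If $\Theta\le1/2$, then $\widehat G$ has full column rank. So $\hat\lambda$ exists, as the minimizer of $\frac12\|\widehat G\lambda\|^2-\sum_s\log\lambda_s$. The inequality $(1/\hat\lambda-1/w)^\top(\hat\lambda-w)\le0$ reads $\langle d,d-\widehat Gw\rangle\le\langle n,z\rangle$. Hence, by (5),
$$\langle d,m\rangle\ge\|Jz\|^2+\langle Jn,Jz\rangle-\langle n,z\rangle\ge\tfrac14\mathcal R-\Theta^2v .$$
If $\Theta>1/2$, then $\langle d,\widehat Gw\rangle\ge0$ gives $\langle d,m\rangle\ge-\|d\|\|Jn\|\ge-\sqrt{1+\Theta}\,v\ge-5\Theta^2v$.

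Both rules thus satisfy $\mathbb E\langle d,m\rangle\ge\mathcal R/5-5\theta^2v$ and $\mathbb E\|d\|^2\le\frac52(\mathcal R+v)$. Since $f_w$ is $L'$-smooth and $\frac54L'\eta\le\frac1{10}$,
$$\mathbb E_tf_w(x_{t+1})\le f_w(x_t)-\tfrac\eta{10}\mathcal R(x_t)+\eta\big(5\theta^2+\tfrac54L'\eta\big)v .$$
Summing proves the theorem. ∎

## B Proof of the drift law

**Proof of Theorem 3.** Take $\eta\le1/(2L)$. The constants in $O(\cdot)$ do not depend on $\eta$, $\varepsilon$ or $t$.

**Step 1: Coordinates.** Let $Q$ project $\mathbb R^S$ onto $\mathbf 1^\perp$. Put $f^*(\lambda)=\min_xf_\lambda(x)$ and $y(\lambda)=QF(x(\lambda))$. By the implicit function theorem, $x(\lambda)$ is $C^1$. The map $y$ is the gradient of the concave function $f^*$ along $\mathbf 1^\perp$. Its derivative is $-QG^\top(\nabla^2f_\lambda)^{-1}GQ$, which is negative definite on $\mathbf 1^\perp$ by affine independence.

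So $y$ is a $C^1$ diffeomorphism from $\Lambda^\circ$ onto an open set $Y\subset\mathbf 1^\perp$. Since $G(x(\lambda))\lambda=0$, the range of $G(x(\lambda))$ equals $G(x(\lambda))\mathbf 1^\perp$. For the same reason, $\lambda^\top\frac d{d\tau}F(x(\lambda))=0$ along every path. Equation (4) is therefore equivalent to
$$\dot y=b(y),\qquad b(y(\lambda)):=QV^\perp(\lambda)\lambda,$$
and $b$ is locally Lipschitz.

**Step 2: The iterates stay near the Pareto set.** We combine the pathwise descent inequality used in [9] with the merit function
$$\psi(x)=\min_{\lambda\in\Lambda}[f_\lambda(x)-f^*(\lambda)]\ge0$$
(compare [22]). Write $\psi_t=\psi(x_t)$.

By (2), $\langle d_t,\nabla f_\lambda(x_t)\rangle\ge\frac12\|d_t\|^2-\frac12\|\Xi_t\|^2$ for every $\lambda\in\Lambda$. Hence
$$\psi_{t+1}\le\psi_t-\tfrac\eta4\|d_t\|^2+\tfrac\eta2\|\Xi_t\|^2.$$
Strong convexity gives $\|G(x_t)\hat\lambda_t\|^2\ge2\mu\psi_t$, so $\|d_t\|^2\ge\mu\psi_t-\|\Xi_t\|^2$. Therefore
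$$\psi_{t+1}\le(1-\eta\mu/4)\psi_t+\eta\|\Xi_t\|^2 .$$
As $\psi_0=0$, Minkowski's inequality gives $\|\psi_t\|_{L^2}=O(\varepsilon^2)$.

Set $h_t=\sqrt{\psi_t}+\|\Xi_t\|$. Then $\|h_t\|_{L^4}=O(\varepsilon)$. Testing Step 3 of the algorithm with the weight that attains $\psi_t$ gives $\|d_t\|\le\sqrt{2L\psi_t}+\|\Xi_t\|=O(h_t)$.

**Step 3: One round.** Let $Y_0\subset Y$ be a compact neighborhood of the path $y(\lambda([0,\tau_0]))$. Let $y_t=QF(x_t)$, and let $t^*$ be the first time that $y_t\notin Y_0$.

For $t<t^*$, define $\lambda_t$ by $y(\lambda_t)=y_t$. This is a critical point of the convex function that defines $\psi_t$, so it attains $\psi_t$. Hence $x_t-x(\lambda_t)$ and $g_t:=G(x_t)\lambda_t$ are both $O(\sqrt{\psi_t})$. In particular,
$$\widehat G_t=G(x(\lambda_t))+O(h_t),\qquad\widehat G_t\lambda_t=g_t+\Xi_t\lambda_t=O(h_t).$$

By compactness, there is $c>0$ such that the following hold whenever $h_t\le c$:

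- The matrix $\widehat G_t$ is uniformly injective on $\mathbf 1^\perp$.
- The projection $\Pi_t$ onto $\widehat G_t\mathbf 1^\perp$ equals $P_{\lambda_t}+O(h_t)$.
- The minimizer of $\|\widehat G_t\lambda\|$ subject to $\mathbf 1^\top\lambda=1$ equals $\lambda_t+O(h_t)$ and lies in $\Lambda^\circ$.

In that case $d_t=(I-\Pi_t)\widehat G_t\lambda_t$ and $Q\widehat G_t^\top d_t=0$. Therefore $-QG(x_t)^\top d_t=Q\Xi_t^\top d_t$, and
$$-QG(x_t)^\top d_t=X_t+O(h_t^3),\qquad X_t:=Q\,\Xi_t^\top(I-P_{\lambda_t})(g_t+\Xi_t\lambda_t).$$
This estimate also holds when $h_t>c$, because then both $X_t$ and the left side are $O(h_t+h_t^2)=O(h_t^3)$.

Assumption 4 gives $\mathbb E_tX_t=\varepsilon^2b(y_t)+O(\varepsilon^2h_t)$. By smoothness,
$$y_{t+1}-y_t=\eta\varepsilon^2b(y_t)+\eta(X_t-\mathbb E_tX_t)+O(\eta h_t^3+\eta\varepsilon^2h_t+\eta^2h_t^2).$$

**Step 4: Summation.** Let $T=\lfloor\tau_0/(\eta\varepsilon^2)\rfloor$, and sum over $t<\min(t^*,T)$. The remainders total $O(\varepsilon+\eta)$ in $L^1$. Since $X_t=O(h_t^2)$, Doob's inequality bounds the maximum of the martingale part in $L^2$ by $O(\eta\varepsilon^2\sqrt T)=O(\varepsilon\sqrt\eta)$. The field $b$ is Lipschitz on $Y_0$, so the discrete Gronwall inequality gives
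$$\mathbb E\max_{t\le\min(t^*,T)}\|y_t-y(\lambda(\eta\varepsilon^2t))\|=O(\varepsilon+\eta).$$
The path has positive distance from the complement of $Y_0$, so $\Pr(t^*\le T)\to0$. Together with $x_t-x(\lambda_t)=O(\sqrt{\psi_t})$, this proves the theorem. ∎

**Proof of Corollary 2.** By Step 1, $f_1-f_2$ decreases strictly in $\lambda_1$ along the Pareto set. So $\dot\lambda_1$ has the sign of $\lambda_2v_2^\perp-\lambda_1v_1^\perp$. The Pareto set is compact and $I-P_\lambda\neq0$, so both $v_s^\perp$ are bounded above and away from zero. The sign is therefore positive near $\lambda_1=0$ and negative near $\lambda_1=1$. A scalar autonomous flow confined to a compact interval converges to a zero of its vector field. In the proportional case, $v_1^\perp/v_2^\perp=|R_2|/|R_1|$, which identifies the limit. ∎

## C Proof of the lower bounds

In parts (a) and (c), the space is $\mathbb R\times\mathbb R^r\times\mathbb R^r$, and $e$ is the unit vector of the first factor. The vectors $u_1$ and $u_2$ are independent and uniform on $\{\pm r^{-1/2}\}^r$ in the second and third factors.

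**(a)** Let $f_1=f_2=\frac12\|x\|^2$, so that $\gamma(x)=\|x\|$. With $\ell=r^{-1/2}$ and an independent uniform sign $a$, take
$$\xi_1=\sigma\big(\ell ae+\sqrt{1-\ell^2+\ell a}\;u_1\big),\qquad\xi_2=\sigma u_2 .$$
The noise is centered, and $Z^\top Z-I=\mathrm{diag}(\ell a,0)$. The inner product of $\xi_s/\sigma$ with a fixed unit vector has $L^4$ norm $O(\ell)$. Hence $\beta=0$ and $\theta=O(\ell)$.

The direction at $x$ is $x$ minus its projection onto the segment $[-\xi_1,-\xi_2]$. So the mean direction $\bar d(x)$ is $1$-Lipschitz, and the iterates are bounded for $\eta\le1$. At $x=0$, we have $\hat\lambda_1=1/(2+\ell a)$, which gives
$$\langle\bar d(0),e\rangle=\mathbb E\,\frac{\sigma\ell a}{2+\ell a}=-\frac{\sigma\ell^2}{4-\ell^2}.$$
On the other hand, $\frac1T\sum_{t<T}\mathbb E\,\bar d(x_t)=(x_0-\mathbb Ex_T)/(\eta T)\to0$. Therefore
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|x_t\|\ge\|\bar d(0)\|\ge\frac\sigma{4r},$$
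and Jensen's inequality gives the claim.

**(b)** In $\mathbb R^{r+1}$, let $f_1=\frac12\|x-e\|^2$ and $f_2=\frac12\|x+e\|^2$ for a unit vector $e$. Then $x_w=0$ and $x(\lambda)=(\lambda_1-\lambda_2)e$.

Take independent Gaussian noises with covariances $\varepsilon^2\Pi_s/r$. Here $\Pi_1$ and $\Pi_2$ are orthogonal projections of rank $r$ with $\Pi_1e=e$ and $\Pi_2e=0$. A Gaussian vector is a sum of $r$ independent identically distributed Gaussian vectors, so Proposition 1(a) gives $\beta=0$ and $\theta=O(r^{-1/2})$.

We have $V^\perp=\mathrm{diag}(1-1/r,1)$, so $\lambda=(r,r-1)/(2r-1)$ is a constant solution of (4). Apply Theorem 3 with $x_0=e/(2r-1)$.

**(c)** Let $\omega=\langle x,e\rangle$. Define, with the upper sign for $s=1$,
$$f_s=\pm\sin\omega+\tfrac18\sin2\omega,\qquad w_s=\tfrac12\mp\tfrac14\cos\omega,\qquad\xi_s=w_s^{-1/2}u_s .$$
With $V=\mathrm{diag}(1/w_s)$, we have $\mathcal E=0$, $v=1$ and $\rho(V)\ge1/2$. Moreover $Gw=-e/4$ everywhere. For $\lambda=w+(h,-h)$,
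$$\|\widehat G\lambda\|^2=\big(-\tfrac14+2h\cos\omega\big)^2+\frac{h^2}{w_1w_2}+1 .$$
Comparison with $h=0$ shows that the unconstrained minimizer has $|h|\le1/8$, so it is feasible. It gives
$$\langle d,e\rangle=-\frac1{4(1+4w_1w_2\cos^2\omega)}\in\big[-\tfrac14,-\tfrac18\big].$$
Thus $\omega$ increases by between $\eta/8$ and $\eta/4$ in every round.

When $|\cos\omega|\le1/8$, both derivatives $\pm\cos\omega+\frac14\cos2\omega$ are below $-1/9$, so $\gamma\ge1/9$. This set has period $\pi$ and contains an interval of length $1/4$ in each period. Each period takes at most $8\pi/\eta+1$ rounds, and at least $\lfloor1/\eta\rfloor$ of them fall in that interval. So a constant fraction of all rounds has $\gamma\ge1/9$. ∎

## D Proofs for the examples

**Proof of Proposition 1.** (a) Burkholder's inequality [23], followed by Minkowski's inequality, gives
$$\Big\|\sum_jY_j\Big\|_{L^q}^2\le C\sum_j\|Y_j\|_{L^q}^2\qquad(q=4,8)\tag{12}$$
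for real martingale differences $Y_j$.

First normalize so that $\sigma_s=1$ for all $s$. Let $y_{s,j}=\sum_{l\le j}z_{s,l}$, and let $\Sigma_{s,j}$ be the covariance of $z_{s,j}$. By (12), each $y=y_{s,j}$ satisfies the $L^8$–$L^2$ comparison with constant $C\kappa$. For any matrix $A$, applying Minkowski's inequality to $\|Ay\|^2$ gives
$$\big\|\,\|Ay\|\,\big\|_{L^8}^2\le C\kappa^2\,\mathbb E\|Ay\|^2.$$
The same holds for $y=z_{s,j}$. Also, $\|\langle\xi_s,u\rangle\|_{L^4}\le C\kappa/\sqrt r$ for every unit vector $u$.

Next, $\langle\xi_s,\xi_{s'}\rangle$ minus its mean is the sum of three martingales:
$$\sum_j\big(\langle z_{s,j},z_{s',j}\rangle-\mathbb E\langle z_{s,j},z_{s',j}\rangle\big)+\sum_j\langle z_{s,j},y_{s',j-1}\rangle+\sum_j\langle y_{s,j-1},z_{s',j}\rangle .$$
By (12), the squared $L^4$ norm of the first is at most
$$C\kappa^4\sum_j\mathbb E\|z_{s,j}\|^2\,\mathbb E\|z_{s',j}\|^2\le C\kappa^4/r.$$
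For the second, condition on $y_{s',j-1}$ and take $A=\Sigma_{s,j}^{1/2}$. Its squared $L^4$ norm is at most
$$C\kappa^4\sum_j\mathrm{tr}(\Sigma_{s,j}\Sigma_{s'})=C\kappa^4\,\mathrm{tr}(\Sigma_s\Sigma_{s'})\le C\kappa^4/r.$$
The third is symmetric.

Now let $W=\mathrm{diag}(\sigma_s^2)$, and let $\mathcal E_W$ be the matrix $\mathcal E$ formed with $W$ in place of $V$. In an orthonormal basis of the range of $G$, the matrix $\mathcal E_W-\mathbb E\mathcal E_W$ has at most $3S^2$ nonzero entries. Each has $L^4$ norm at most $C\kappa^2/\sqrt r$. So its Frobenius norm is at most $C\kappa^2S/\sqrt r$ in $L^4$.

Finally, $\mathcal E-\mathbb E\mathcal E=A^\top(\mathcal E_W-\mathbb E\mathcal E_W)A$, where $A=\mathrm{diag}(I,W^{1/2}V^{-1/2})$ satisfies $\|A\|^2\le\chi$. Since $\|\mathbb E\mathcal E\|=\beta$, part (a) follows.

(b) Couple the round with the one that uses the same samples and $\eta_L=0$, and mark the latter by $\circ$. Every local iterate is within $\eta_LKD$ of $x_t$ in $L^8$. So $\|Z-Z^\circ\|$ has $L^8$ norm at most $\zeta$. With $J$ as in A.1,
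$$\|\mathcal E-\mathcal E^\circ\|\le2\|J^\circ\|\|Z-Z^\circ\|+\|Z-Z^\circ\|^2,\qquad\|J^\circ\|^2\le1+\|\mathcal E^\circ\|.$$
By Hölder's inequality, $\|\mathcal E-\mathcal E^\circ\|$ has $L^4$ norm at most $2\sqrt2\,\zeta+\zeta^2\le4\zeta$. ∎

**Proof of Proposition 2.** A sample gradient is $(a^\top x-y)a$. Its marginals are quadratic polynomials in Gaussian variables, so $\kappa$ is universal by Gaussian hypercontractivity. By Isserlis' formula, its covariance is
$$2f_{s,i}H_s+\nabla f_{s,i}\nabla f_{s,i}^\top.$$
Cauchy–Schwarz gives $\nabla f_{s,i}\nabla f_{s,i}^\top\preceq2f_{s,i}H_s$, and hence $\|\nabla f_{s,i}\|^2\le2f_{s,i}\|H_s\|$.

Put $v_s=2f_s\,\mathrm{tr}H_s/(B|R_s|)$. Averaging over samples and clients gives
$$v_s\le\sigma_s^2\le(1+1/r)v_s,\qquad\|\Sigma_s\|\le2v_s/r,\qquad\mathbb E\|z_{s,j}\|^2\le\sigma_s^2/B .$$
So the noise has spread $r/2$. Proposition 1(a) applies with $V=\mathrm{diag}(v_s)$, $\chi=2$ and $\beta\le1/r$. It gives $\theta=O(S/\sqrt r)$, which is at most $1/4$ when $C$ is large.

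Each $f_s$ is a quadratic with positive definite Hessian and positive minimum. Hence Assumption 1 holds, $\Phi$ is bounded below, and the ratios $f_s/f_{s'}$ are bounded. The last fact gives a uniform margin $\rho>0$. Assumption 3 is case (B) with linear $\varphi_s$. ∎
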